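# Fast Planning in Non-rectangular Reward-Robust MDPs via Bellman Residual Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a reward-robust Markov decision process (MDP), a policy is judged by its return under the worst reward of an uncertainty set. When this set is an $L_p$-ball over all $S\times A$ state-action pairs, dynamic programming does not apply. Gadot et al. (2023) give a policy-gradient method for this setting whose iteration count is proportional to $1/\epsilon$ and depends on a mismatch coefficient. In this work, we show that for every $p\in[2,\infty)$ an $\epsilon$-optimal policy can be computed in $\tilde O(S^2A^{3/2}(1-\gamma)^{-1}\log(1/\epsilon))$ expected operations, for any initial distribution. On dense models, this is the cost of non-robust value iteration up to logarithms and a factor $\sqrt A$. For $p\in(1,2)$, the same method improves $1/\epsilon$ to $(1/\epsilon)^{1/p-1/2}$. We also prove that the threshold $p=2$ is sharp. For two actions, a fixed discount and inverse-polynomial accuracy, a deterministic method needs only $\tilde O(\sqrt S)$ products with the transition kernel if $p\ge2$, but $\Omega(S)$ if $p<2$.

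## Introduction

Markov decision processes describe an agent that acts over time to collect reward. In applications the reward is often estimated from data, and a policy tuned to the estimate may do poorly when the estimate is wrong. Robust MDPs guard against this by optimizing the worst return over a set of models. Rectangular sets preserve dynamic programming, but they let the adversary attack every state at full strength. A single budget shared by all states is less pessimistic.

Gadot et al. (2023) studied such a budget, in the form of an $L_p$-ball around a nominal reward. They showed that the robust return is the nominal return minus a norm of the occupation measure, so a policy can be *evaluated* as cheaply as in a standard MDP. Their guarantee for *optimizing* the policy is much weaker. It requires of order $(SA)^{2+1/p}A/\epsilon$ gradient steps, times a mismatch factor.

In this work, we close most of that gap. Instead of searching over policies, we search over value functions and minimize the positive part of their Bellman residual. The key step is an error bound: a nearly optimal value function is close to the optimal one in a computable weighted norm. The constants in this bound do not involve the initial distribution, the radius, or any action gap. Table 1 compares the resulting guarantees with earlier ones.

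| Method | Range | Products with $P$ or $P^\top$ | Operations |
|---|---|---|---|
| Gadot et al. (2023), as stated | $1<p<\infty$ | $(SA)^{2+1/p}A/\epsilon$, times mismatch | $S^2A$ per product |
| Cutting planes | all $p$ | $S$ | $S^3A$ |
| **Theorem 8** | $2\le p<\infty$ | $\sqrt{SA}$ | $S^2A^{3/2}$ |
| **Theorem 8** | $1<p<2$ | $(SA)^{1/p}\epsilon^{1/2-1/p}$ | $S^{3/2+1/p}A^{1+1/p}\epsilon^{1/2-1/p}$ |
| **Theorem 9** (lower bound) | $1\le p<2$ | $\Omega(S)$ at $\epsilon=S^{-O(1)}$ | as hard as box-constrained linear systems |

*Table 1: Cost of an $\epsilon$-optimal policy for a dense kernel and fixed $p$, discount and radius. Logarithms are omitted. For Theorem 8, the last two columns refer to the deterministic and the randomized version, respectively.*

**Contributions.** (1) We prove an error bound for the dual of coupled reward-robust MDPs. (2) We derive an algorithm that improves the rate of Gadot et al. for every $p\in(1,\infty)$ and converges linearly for $p\ge2$. (3) We show that its deterministic guarantee for $p\ge2$ cannot be extended to any $p<2$. All proofs are in the appendix.

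## Related Work

The closest work is Gadot et al. (2023), whose model and return formula we use. For $p=2$, the same objective appears as a second-order cone program in Delage and Mannor (2010).

Our problem is also an instance of reinforcement learning with a concave utility. Zhang et al. (2020) prove an $O(1/k)$ rate for policy gradient under smoothness, and a linear rate if the utility is also strongly concave. Here the two conditions hold together, in general, only at $p=2$, and the linear rate degrades with the smallest initial probability. Indeed, smoothness fails for $p>2$. With one state, two actions and zero nominal reward, the robust return is a multiple of $(z^q+(1-z)^q)^{1/q}$, where $q=p/(p-1)<2$. Its second derivative is unbounded near $z=0$. The smoothness lemma of Gadot et al. therefore also requires $p\le2$. Without smoothness, Kitamura et al. (2026) obtain $O(\epsilon^{-4})$ subgradient steps for any compact reward set.

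High accuracy is available from general convex programming. Cutting planes on the dual use $\tilde O(S)$ products with the kernel and $\tilde O(S^3)$ further operations (Lee, Sidford, and Wong 2015). Interior point bounds for separable convex objectives are at least the cost of multiplying two $SA\times SA$ matrices (Lee, Song, and Zhang 2019). For the linear program of a non-robust MDP, van den Brand et al. (2021) obtain $\tilde O(S^2A+S^{2.5})$. These methods depend only logarithmically on the horizon, so they remain preferable when $\gamma$ is very close to one. Grontas, Tsiamis, and Lygeros (2024) solve quadratically regularized MDPs at an unquantified linear rate, with one linear system per step. We know of no earlier high-accuracy bound of order $S^2$ for any finite $p$.

Several of our tools are borrowed. The inner solver is that of Alacaoglu and Malitsky (2022), which builds on Carmon et al. (2019). Lu and Yang (2021) restart this solver for linear programs, with a rate governed by a sharpness constant. Shrinking sup-norm boxes and monotone value updates appear in Sidford et al. (2018). Our weights combine diagonal preconditioning (Pock and Chambolle 2011) with the thresholded weights of $L_p$ regression (Adil et al. 2019). The search over objective values is a level method (Lemaréchal, Nemirovskii, and Nesterov 1995), and the lower bound uses the adversary argument of Nemirovsky (1992). What we add is the weighted error bound, the analysis built on it, and the reduction for $p<2$.

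## Preliminaries

### Notations

Powers, products, quotients and inequalities of vectors are entrywise, and $z_\pm=\max(\pm z,0)$. For a positive vector $w$, let $\|z\|_w^2=\sum_iw_iz_i^2$. The conjugate exponent of $p$ is $q$, and $\bar p=\max(p,q)$. Unless stated otherwise, $1<p<\infty$. For $y,y'\ge0$, we use the Bregman divergence

$$D_p(y,y')=\sum_i\Big(\frac{y_i^p}{p}+\frac{(y_i')^p}{q}-y_i(y'_i)^{p-1}\Big)\ge0 .$$

It satisfies $D_p(y,y')=D_q\big((y')^{p-1},y^{p-1}\big)$.

### Markov Decision Processes

Consider an MDP with $S$ states, $A\ge2$ actions, discount $\gamma\in[0,1)$ and an arbitrary initial distribution $\mu$. Put $N=SA$ and $H=1/(1-\gamma)$. We index state-action pairs by $i=(s,a)$ and write $x(s)=\sum_ax(s,a)$. The kernel $P$ is an $N\times S$ matrix with $Z$ nonzero entries, so $N\le Z\le S^2A$.

Let $(Ev)(s,a)=v(s)$, $B=E-\gamma P$ and $\bar B=E+\gamma P$. The occupation measures $d^\pi$ of stationary policies form the polytope $\{d\ge0:B^\top d=\mu\}$, and each has mass $H$ (Puterman 1994). The optimal Bellman operator for reward $R$ is $\mathcal T^*_R$.

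A *sweep* is one product of $P$ or $P^\top$ with a vector. It costs $O(Z)$ operations, like one step of value iteration. We count operations in real arithmetic. A power, a uniform random draw, and the solution of a scalar equation $x+\lambda x^{q-1}=b$ each count as one operation. This equation is linear when $p=2$, and sweep counts do not depend on the convention.

### Reward-Robust MDPs

The uncertainty set is $\{R:\|R-R_0\|_p\le\alpha\}$. By Hölder's inequality, the robust return is (Gadot et al. 2023)

$$\rho^\pi=\langle R_0,d^\pi\rangle-\alpha\|d^\pi\|_q .$$

A policy is $\epsilon$-optimal if $\rho^\pi\ge\rho^*-\epsilon$, where $\rho^*=\max_\pi\rho^\pi$. We assume $\epsilon\le\alpha H$, since otherwise a nominally optimal policy suffices. Dividing $R_0$ and $\epsilon$ by $\alpha$, **we take $\alpha=1$** everywhere except in the statement of Theorem 8.

## Analyzing the Dual of Reward-Robust MDPs

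In this section, we measure the quality of a value function by its Bellman residual. We then show that this measure controls the distance to the optimum.

### Residual and Worst Reward

Let $d^*$ be an optimal occupation measure, and set

$$t=\|d^*\|_q\in[H/N,H],\qquad x^*=d^*/t,\qquad y^*=(x^*)^{q-1}.$$

Then $\|x^*\|_q=\|y^*\|_p=1$, and $R_0-y^*$ is the worst reward for $d^*$. Let $v^*$ be the optimal value function for that reward. For any $v\in\mathbb R^S$, define

$$u(v)=R_0-Bv,\qquad y(v)=u(v)_+,\qquad\Phi(v)=\tfrac1p\|y(v)\|_p^p,$$

$$\Gamma(v)=\frac{\langle\mu,v\rangle-\rho^*}{t}+\Phi(v)-\frac1p .$$

**Proposition 1 (Gap identity).** *We have $y(v^*)=y^*$ and $\langle\mu,v^*\rangle=\rho^*$. Moreover, for all $v$,*

$$\langle x^*,u(v)\rangle=1-\frac{\langle\mu,v\rangle-\rho^*}{t},\qquad\Gamma(v)=D_p(y(v),y^*)+\langle x^*,u(v)_-\rangle\ge0 .$$

Thus the positive residual $y(v)$ estimates the adversary's perturbation, and $y(v)^{p-1}$ estimates the normalized visitation frequency.

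### Error Bounds

Given $\delta>0$ and a reference vector $v^\circ$, put $\sigma=2\bar p\delta$. Define $\theta,w,r_x,r_v$ by Table 2, and let $c=\bar B^\top w$. All of these can be computed without knowing the optimum.

| | $p\ge2$ | $p<2$ |
|---|---|---|
| $\theta=\theta(\delta)$ | $\sigma^{1/p}$ | $\max\{(4\sigma)^{1/2},(4\sigma)^{1/p}\}$ |
| $w_i$ | $(y_i(v^\circ)^p+\sigma)^{1-2/p}$ | $1$ |
| $r_x$ | $3p\sqrt\sigma$ | $N^{1/2-1/q}\sigma^{1/q}$ |
| $r_v$ | $18H\sqrt{N\sigma}$ | $8H\theta\sqrt N$ |

*Table 2: Weights and radii at accuracy $\delta$.*

**Lemma 2 (Reward and frequency error).** *Assume $\Gamma(v^\circ)\le2\delta$. If $y\ge0$ and $\min\{D_p(y,y^*),D_p(y^*,y)\}\le2\delta$, then*

$$\|y-y^*\|_\infty\le\theta\qquad\text{and}\qquad\|y^{p-1}-x^*\|_{1/w}\le r_x .$$

**Theorem 3 (Value error).** *Assume $\Gamma(v^\circ)\le2\delta$. If $\Gamma(v)\le2\delta$ and $\|v-v^*\|_\infty\le5H\theta$, then $\|v-v^*\|_c\le r_v$. For $p<2$, the sup-norm hypothesis alone suffices.*

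Our running time is governed by the ratio $r_vr_x/\delta$. For $p\ge2$ it equals $108p^2H\sqrt N$ for every $\delta$, which gives the linear rate. When $p>2$, a sup-norm bound alone would not give this, because $\theta$ is much larger than $\sqrt\delta$. The proof shows that value errors of that size occur only at rarely visited states. Flow conservation then forces those states to carry little weight.

The sup-norm hypothesis can be restored by ordinary value iteration. Define $\mathrm{Repair}_k(v)=(\mathcal T^*_{R_0-y(v)})^kv$.

**Lemma 4 (Repair).** *The vector $v^+=\mathrm{Repair}_k(v)$ satisfies $v^+\le v$, $y(v^+)\le y(v)$, and*

$$\|v^+-v^*\|_\infty\le\gamma^k\|v-v^*\|_\infty+H\|y(v)-y^*\|_\infty .$$

## Reward-Robust Residual Minimization

Call $v$ *$\delta$-accurate* if

$$\langle\mu,v\rangle\le\rho^*+t\delta,\qquad\Phi(v)\le\tfrac1p+\delta,\qquad\|v-v^*\|_\infty\le2H\theta(\delta).$$

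This implies $\Gamma(v)\le2\delta$. Our method works in phases, each of which halves $\delta$.

### The Inner Problem

A phase starts from a vector $v$ and uses Table 2 with $v^\circ=v$. For a level $\ell\in\mathbb R$, let

$$V_\ell=\{v':\|v'-v\|_\infty\le3H\theta,\ \langle\mu,v'\rangle\le\ell\},$$

$$X=\{x\ge0:\ x_i=0\text{ whenever }u_i(v)<-6H\theta\}.$$

The inner problem is

$$\min_{v'\in V_\ell}\ \max_{x\in X}\ \mathcal L(v',x),\qquad\mathcal L(v',x)=\langle x,u(v')\rangle-\tfrac1q\|x\|_q^q .$$

We solve it by the extragradient method recalled in Lemma 11. The norm is given by $\|(v',x)\|^2=\|v'\|_c^2/r_v^2+\|x\|_{1/w}^2/r_x^2$. The operator is

$$F(v',x)=\big(-r_v^2\,(B^\top x)/c,\ -r_x^2\,w\,u(v')\big).$$

The composite term $g$ equals $\|x\|_q^q/q$ on $V_\ell\times X$ and $+\infty$ elsewhere. The solver has two modes, with different probabilities $\omega$ of recomputing $F$.

- The *exact mode* uses $F$ itself and $\omega=1$.
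- The *sampled mode* uses $\omega=N/Z$ and the following estimate of $F$. For each pair $i=(s,a)$, draw $s'\sim P(\cdot|i)$ and replace $(Bv')_i$ by $v'(s)-\gamma v'(s')$. For each state $s$, draw a pair $i$ with probability $\bar B_{is}w_i/c_s$ and replace $(B^\top x)_s$ by $(B_{is}/\bar B_{is})\,c_sx_i/w_i$.

The solver starts at $(v_0,y(v)^{p-1})$, where $v_0$ is the $\|\cdot\|_c$-projection of $v$ onto $V_\ell$. With $L=\sqrt2\,r_vr_x$, it runs $T=\lceil910L/(\delta\sqrt\omega)\rceil$ steps and returns a pair $(\bar v,\bar x)$. The *policy of the call* is $\pi(a|s)=\bar x(s,a)/\bar x(s)$. Where $\bar x(s)=0$, this policy plays an action maximizing $u(v)(s,\cdot)$.

**Lemma 5 (Inner solver).** *Let $v$ be $\delta$-accurate and $\rho^*\le\ell\le\rho^*+t\delta/2$. The following hold always in the exact mode, and with probability at least $1/2$ in the sampled mode:*

1. *$\Phi(\bar v)\le1/p+\delta/2$;*
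2. *$\mathcal L(v',\bar x)\ge1/p-\delta$ for all $v'\in V_\ell$ with $\|v'-v^*\|_c\le r_v$.*

We say that a call is *successful* if the hypotheses and both conclusions of Lemma 5 hold.

### Global Convergence

Since $t$ and $\rho^*$ are unknown, Algorithm 1 tries $O(\log N)$ guesses for $t$ and nine levels per phase. Its final accuracy is

$$\delta_\epsilon=\frac{\epsilon^2}{2048\,p^3NH^4(\|R_0\|_\infty+1)^2}\quad(p\ge2),\qquad\delta_\epsilon=\frac{\epsilon}{90H^2}\quad(p<2).$$

> **Algorithm 1: Residual minimization**
>
> **Input:** accuracy $\epsilon$, a mode, and a number of repetitions $J$.
>
> For each $\tau\in\{H2^{-j}:0\le j\le\lceil\log_2N\rceil\}$:
>
> 1. Set $v\leftarrow\mathrm{Repair}_k(H\|R_0\|_\infty\mathbf 1)$, where $k=\lceil H\log(2\|R_0\|_\infty+1)\rceil$.
> 2. For $\delta=2N,N,N/2,\dots$, down to and including the first value at most $\delta_\epsilon$:
>    - For each $\ell=\langle\mu,v\rangle+j\tau\delta/2$ with $j\in\{-4,\dots,4\}$ and $V_\ell\ne\emptyset$, call the inner solver $J$ times.
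>    - Among the outputs with $\Phi(\bar v)\le1/p+\delta/2$, take one minimizing $\langle\mu,\bar v\rangle$ and set $v\leftarrow\mathrm{Repair}_{\lceil3H\rceil}(\bar v)$. If there is none, keep $v$.
> 3. Store the policies of all calls in the last phase.
>
> **Output:** the best stored policy, each being evaluated to within $\epsilon/4$.

**Lemma 6 (Halving).** *Let $\tau\le t\le2\tau$, and let a phase start from a $\delta$-accurate $v$. Then one of its levels lies in $[\rho^*,\rho^*+t\delta/2]$. If a call at that level is successful, the phase ends with a $\delta/2$-accurate vector.*

**Lemma 7 (Policy extraction).** *If $\delta\le\delta_\epsilon$, the policy of a successful call is $\epsilon/2$-optimal.*

These lemmas yield our main result.

**Theorem 8 (Convergence).** *Let $1<p<\infty$, $0<\epsilon\le\alpha H$ and $0<\beta\le1/2$. Put*

$$\Lambda=\log\frac{\bar pNH^2(\|R_0\|_\infty+\alpha)}{\epsilon},\qquad K=\begin{cases}\sqrt N,&p\ge2,\\ N^{1/p}\,(\alpha H^2/\epsilon)^{1/p-1/2},&p<2.\end{cases}$$

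*(a) In the exact mode with $J=1$, Algorithm 1 is deterministic and returns an $\epsilon$-optimal policy after*

$$O(\bar p^2HK\Lambda\log N)$$

*sweeps, with $O(N\log N)$ other operations per sweep.*

*(b) In the sampled mode with a suitable $J=O(\log(\Lambda/\beta))$, it returns an $\epsilon$-optimal policy with probability at least $1-\beta$. Its expected number of operations is*

$$O\big(\bar p^2HK\sqrt{NZ}\;\Lambda\log^2N\,\log(\Lambda/\beta)\big).$$

*The implied constants are absolute.*

### Complexity Analysis

For fixed $p\ge2$, part (b) costs $\tilde O(HN\sqrt Z)$, which is at most $\tilde O(HS^2A^{3/2})$. On a dense model, evaluating one robust policy gradient by the iterations of Gadot et al. costs $\tilde O(HS^2A)$. The whole problem is therefore solved for the price of $\tilde O(\sqrt A)$ gradient evaluations. For bounded $A$ and $H$, the running time is nearly linear in the size of a dense kernel. For $1<p<2$, the exponent of $1/\epsilon$ is below $1/2$ and tends to zero as $p\to2$.

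## Hardness Below $p=2$

It is natural to ask whether the bounds for $p\ge2$ extend to smaller $p$. The obstacle is that an action with tiny frequency $\zeta$ contributes only $\zeta^q$ to $\|d\|_q^q$. Its effect on the balance of frequently visited successors is of order $\zeta^2$. When $q>2$ the second effect dominates, and such actions behave like the free variables of a linear system.

**Theorem 9 (Lower bound).** *Fix $p\in[1,2)$. There is a constant $C_p$ for which the following hold with $S=3n$, $A=2$, $\gamma=1/2$, $R_0=0$ and $\alpha=1$.*

*(a) Let $M\in[-1,1]^{n\times n}$, $\eta\in(0,1]$, and $b=Mz^\circ$ for some unknown $z^\circ\in[-1,1]^n$. In $O(n^2)$ operations one can build a reward-robust MDP in which every $(\eta/3n)^{C_p}$-optimal policy yields $z\in[-1,1]^n$ with $\|Mz-b\|_2\le\eta$.*

*(b) Any deterministic algorithm that accesses $P$ only through sweeps and always returns an $S^{-2C_p}$-optimal policy needs at least $S/6-1$ sweeps on some instance.*

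Since $S$ sweeps reveal $P$ entirely, part (b) is tight up to a constant. At the same accuracy, $\tilde O(\sqrt S)$ sweeps suffice for each fixed $p\ge2$. By part (a), a running time of $S^2\,\mathrm{polylog}(S/\epsilon)$ for any single $p<2$ would solve dense box-constrained linear systems to high accuracy in nearly linear time. We know of no such algorithm.

## Conclusion And Discussion

For $p\ge2$, coupling the reward uncertainty across states adds little to the cost of planning in a dense model. For $p<2$, polynomial rates better than $1/\epsilon$ are available, but high accuracy is harder.

Our method needs the transition model, and it does not improve the analysis of policy gradient itself. We give no new upper bound for $p=1$, and the sweep lower bound concerns deterministic algorithms. For $p\ge2$, it remains open whether the factor $\sqrt A$ can be removed, and whether sparse models can be solved in time nearly linear in $Z$.

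---

## Appendix A. Proofs from "Analyzing the Dual of Reward-Robust MDPs"

### Proof of Proposition 1

The gradient of $\|\cdot\|_q$ at $d^*$ is $y^*$. By first-order optimality, $d^*$ is optimal for the standard MDP with reward $R_0-y^*$. Hence $\langle\mu,v^*\rangle=\langle R_0-y^*,d^*\rangle=\rho^*$.

The Bellman equation gives $u(v^*)\le y^*$, and complementary slackness gives equality where $d^*_i>0$. Elsewhere $y_i^*=0$. Thus $y(v^*)=y^*$.

Next, $B^\top d^*=\mu$ and $\langle R_0,d^*\rangle=\rho^*+t$ give $\langle d^*,u(v)\rangle=\rho^*+t-\langle\mu,v\rangle$. This is the first identity. It implies

$$\Gamma(v)=\Phi(v)+\tfrac1q-\langle x^*,y(v)\rangle+\langle x^*,u(v)_-\rangle,$$

and the first three terms sum to $D_p(y(v),y^*)$. ∎

### Proof of Lemma 2

Write $m_i=\max(y_i,y_i^*)$ and $\Delta_i=|y_i-y_i^*|$. The bounds of Lemma 10 are symmetric in their two arguments, so it does not matter which divergence is small.

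*Case $p\ge2$.* Lemma 10(i) gives

$$\sum_i\Delta_i^p\le\sum_im_i^{p-2}\Delta_i^2\le\sigma,\qquad m_i^p\le2\big((y_i^*)^p+\sigma\big).\tag{1}$$

In particular $\Delta_i\le\theta$. By Proposition 1, $D_p(y(v^\circ),y^*)\le2\delta$, so Lemma 10(i) also gives

$$\tfrac13\big((y_i^*)^p+\sigma\big)\le y_i(v^\circ)^p+\sigma\le3\big((y_i^*)^p+\sigma\big).\tag{2}$$

Hence $m_i^{p-2}\le6w_i$. The mean value theorem gives $|y_i^{p-1}-x_i^*|\le p\,m_i^{p-2}\Delta_i$. Therefore

$$\|y^{p-1}-x^*\|_{1/w}^2\le6p^2\sum_im_i^{p-2}\Delta_i^2\le6p^2\sigma\le r_x^2 .$$

*Case $p<2$.* Since $m_i\le1+\Delta_i$, Lemma 10(ii) gives $(1+\Delta_i)^{p-2}\Delta_i^2\le2\sigma$. So $\Delta_i^2\le4\sigma$ if $\Delta_i\le1$, and $\Delta_i^p\le4\sigma$ otherwise. In both cases $\Delta_i\le\theta$.

Now rewrite the divergence as $D_q$ and apply Lemma 10(i) with exponent $q$. This gives $\|y^{p-1}-x^*\|_q^q\le\sigma$. We conclude using $\|\cdot\|_2\le N^{1/2-1/q}\|\cdot\|_q$. ∎

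### Proof of Theorem 3

Let $e=v-v^*$ and $n_s=\sum_i\bar B_{is}$, so that $\sum_sn_s\le2N$. If $p<2$, then $c_s=n_s$ and $\|e\|_c^2\le2N(5H\theta)^2\le r_v^2$.

Assume now $p\ge2$, so $q\le2$. Put $m_s=\max\{x^*(s),\sigma^{1/q}\}$.

*Step 1: a pointwise bound.* We claim that

$$|e(s)|\le5H\sqrt\sigma\,m_s^{q/2-1}.\tag{3}$$

If $m_s=\sigma^{1/q}$, the right side equals $5H\theta$, and (3) is the hypothesis. Suppose instead that $m_s=x^*(s)>\sigma^{1/q}$.

Let $\pi^*$ be a policy with occupation measure $d^*$. Let $H\nu$ be the occupation measure of $\pi^*$ started at $s$, so $\nu$ is a probability vector. Since $B^\top(H\nu)$ is the indicator of $s$,

$$e(s)=H\langle\nu,Be\rangle=H\langle\nu,u(v^*)-u(v)\rangle .$$

Let $T_s$ be the first time that $\pi^*$, started from $\mu$, visits $s$. Put $h=\mathbb E[\gamma^{T_s}]$. The strong Markov property gives $d^*(s)\le hH$ and $d_i^*\ge hH\nu_i$. Hence

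$$m_s\nu_i\le x_i^*\qquad\text{for all }i.\tag{4}$$

On the support of $\nu$ we thus have $x_i^*>0$, and so $u_i(v^*)=y_i^*$. With $y=y(v)$, it follows that

$$|e(s)|/H\le\sum_i\nu_i|y_i-y_i^*|+\langle\nu,u(v)_-\rangle .$$

By Proposition 1, the bound (1) applies to $y$. Also $(y_i^*)^{p-2}=(x_i^*)^{2-q}$. So Cauchy–Schwarz and (4) bound the first term by

$$\sqrt\sigma\Big(\sum_{i:\nu_i>0}\nu_i^2(x_i^*)^{q-2}\Big)^{1/2}\le\sqrt\sigma\Big(m_s^{q-2}\sum_i\nu_i^q\Big)^{1/2}\le\sqrt\sigma\,m_s^{q/2-1}.$$

By (4) and Proposition 1, the second term is at most $2\delta/m_s\le\sigma/m_s$. This is at most $\sqrt\sigma\,m_s^{q/2-1}$ because $\sigma\le m_s^q$. This proves (3).

*Step 2: the weight of a state.* We have $1-2/p=(2-q)/q$ and $\sigma\le m_s^q$. So (2) gives, for all $i$ and $s$,

$$w_i\le3\big((x_i^*)^q+\sigma\big)^{(2-q)/q}\le3(x_i^*+m_s)^{2-q}\le3m_s^{2-q}\big(1+x_i^*/m_s\big).$$

Flow conservation gives $(\bar B^\top x^*)(s)=2x^*(s)-\mu(s)/t\le2m_s$. Hence $c_s\le3m_s^{2-q}(n_s+2)$.

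Multiplying by the square of (3) cancels the powers of $m_s$. Summing over states,

$$\|e\|_c^2\le75H^2\sigma\sum_s(n_s+2)\le300H^2N\sigma\le r_v^2 .\qquad∎$$

### Proof of Lemma 4

Let $\mathcal T=\mathcal T^*_{R_0-y(v)}$. For any $v'$, the inequality $\mathcal Tv'\le v'$ is equivalent to $u(v')\le y(v)$. It holds at $v'=v$, and hence at every iterate by monotonicity of $\mathcal T$. This gives the first two claims.

Since $v^*$ is the fixed point of $\mathcal T^*_{R_0-y^*}$,

$$\|\mathcal Tv'-v^*\|_\infty\le\gamma\|v'-v^*\|_\infty+\|y(v)-y^*\|_\infty .$$

Iterating this inequality gives the third claim. ∎

## Appendix B. Proofs from "Reward-Robust Residual Minimization"

### Proof of Lemma 5

*Step 1: basic facts.* For $v'\in V_\ell$ we have $\|u(v')-u(v)\|_\infty\le6H\theta$. Hence $y(v')^{p-1}\in X$ and $\max_{x\in X}\mathcal L(v',x)=\Phi(v')$. The hypotheses give $v^*\in V_\ell$, and therefore $x^*\in X$. By Proposition 1, for all $x\in X$ and $v'\in V_\ell$,

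$$\mathcal L(v^*,x)\le\frac1p,\qquad\mathcal L(v',x^*)=\frac1p-\frac{\langle\mu,v'\rangle-\rho^*}{t}\ge\frac1p-\frac\delta2.\tag{5}$$

*Step 2: locating a saddle point.* Define

$$C_v=\{v'\in V_\ell:\|v'-v^*\|_c\le r_v\},\qquad C_x=\{x\in X:\|x-x^*\|_{1/w}\le2r_x\}.$$

Let $\hat v$ minimize $\Phi$ on $V_\ell$, and put $\hat x=y(\hat v)^{p-1}$. Since $\nabla\Phi(\hat v)=-B^\top\hat x$, the pair $(\hat v,\hat x)$ is a saddle point of $\mathcal L$. As $\Phi(\hat v)\le\Phi(v^*)=1/p$, we have $\Gamma(\hat v)\le\delta/2$. Also $\|\hat v-v^*\|_\infty\le5H\theta$. So Lemma 2 and Theorem 3 place $(\hat v,\hat x)$ in $C_v\times C_x$.

The same two results apply to $v$, and projecting onto $V_\ell$ does not increase the distance to $v^*$. So the two components of the starting point are within $r_v$ of $v^*$ and $r_x$ of $x^*$. Its squared distance to any point of $C_v\times C_x$ is therefore at most $2^2+3^2=13$.

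*Step 3: the oracle.* The operator $F$ is affine with skew-adjoint linear part, so it is monotone. Both sampled products are unbiased. For any vectors $e\in\mathbb R^S$ and $f\in\mathbb R^N$, their second moments satisfy

$$\mathbb E(\widehat{Be})_i^2\le2\sum_s\bar B_{is}e_s^2,\qquad\mathbb E(\widehat{B^\top f})_s^2\le c_s\sum_i\bar B_{is}\frac{f_i^2}{w_i}.$$

The rows of $\bar B$ sum to at most $2$. Summing with weights therefore gives

$$\mathbb E\|\widehat{Be}\|_w^2\le2\|e\|_c^2,\qquad\mathbb E\|\widehat{B^\top f}\|_{1/c}^2\le2\|f\|_{1/w}^2 .$$

If two points differ by $(e,f)$, the mean squared difference of the sampled operator is thus at most

$$2r_v^2\|f\|_{1/w}^2+2r_x^2\|e\|_c^2=L^2\|(e,f)\|^2 .$$

By Jensen's inequality, $F$ itself is $L$-Lipschitz.

For the set $C_v\times C_x$, the gap in Lemma 11 equals

$$G=\max_{x\in C_x}\mathcal L(\bar v,x)-\min_{v'\in C_v}\mathcal L(v',\bar x).$$

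It is nonnegative because the set contains a saddle point. Lemma 11 gives $\mathbb EG\le17.5\cdot13\,\delta/910=\delta/4$. Thus $G\le\delta/2$ always in the exact mode, and with probability at least $1/2$ in the sampled mode.

*Step 4: the conclusions.* Assume $G\le\delta/2$. For $v'\in C_v$, (5) gives

$$\mathcal L(v',\bar x)\ge\mathcal L(\bar v,x^*)-\delta/2\ge1/p-\delta,$$

which is the second conclusion.

Let $\tilde x$ maximize $\mathcal L(\bar v,\cdot)$ on $C_x$. By (5), $\mathcal L(\bar v,\tilde x)\le\mathcal L(v^*,\bar x)+G\le1/p+\delta/2$. First-order optimality of $\tilde x$, together with (5), then gives

$$D_p(\tilde x^{q-1},y^*)=D_q(x^*,\tilde x)\le\mathcal L(\bar v,\tilde x)-\mathcal L(\bar v,x^*)\le\delta .$$

By Lemma 2, $\|\tilde x-x^*\|_{1/w}\le r_x$, so the ball constraint in $C_x$ is inactive. By concavity, $\tilde x$ maximizes $\mathcal L(\bar v,\cdot)$ on all of $X$. Hence $\Phi(\bar v)=\mathcal L(\bar v,\tilde x)\le1/p+\delta/2$. ∎

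### Proof of Lemma 6

From $\Gamma(v)\ge0$ and $\delta$-accuracy, we get $|\langle\mu,v\rangle-\rho^*|\le t\delta\le2\tau\delta$. The nine levels cover this range with spacing $\tau\delta/2\le t\delta/2$. This proves the first claim.

A successful call at that level passes the test on $\Phi$. The selected $\bar v$ therefore satisfies

$$\langle\mu,\bar v\rangle\le\rho^*+t\delta/2,\qquad\Phi(\bar v)\le1/p+\delta/2,\qquad\|\bar v-v^*\|_\infty\le5H\theta(\delta).$$

In particular $\Gamma(\bar v)\le\delta$. Lemma 2, at accuracy $\delta/2$ and with reference $\bar v$, gives $\|y(\bar v)-y^*\|_\infty\le\theta(\delta/2)$.

By Lemma 4, the repair preserves the first two inequalities. Since $\theta(\delta)\le2\theta(\delta/2)$ and $\gamma^{3H}\le\exp(-3)<1/10$, it leaves a sup-norm error of at most $2H\theta(\delta/2)$. ∎

### Proof of Lemma 7

Let $\pi$ be the policy of the call. Then $\bar x(s,a)=\bar x(s)\pi(a|s)$ for all pairs.

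*Case $p\ge2$.* The second conclusion of Lemma 5 at $v^*$, together with $u(v^*)\le y^*$, gives

$$D_p(y^*,\bar x^{q-1})\le1/p-\mathcal L(v^*,\bar x)\le\delta .$$

So $\|\bar x-x^*\|_{1/w}\le r_x$ by Lemma 2. Here $\sigma\le1$ and $y_i(v)^p\le1+p\delta\le2$, so $w_i\le3$. Therefore $\|\bar x-x^*\|_1\le3p\sqrt{3N\sigma}$.

The vector $f=t\bar x-d^\pi$ satisfies $f(s,a)=f(s)\pi(a|s)$. Thus $\|E^\top f\|_1=\|f\|_1$, which gives $\|B^\top f\|_1\ge\|f\|_1/H$. Since $B^\top f=tB^\top(\bar x-x^*)$, we get $\|f\|_1\le2Ht\|\bar x-x^*\|_1$. Hence $\|d^\pi-d^*\|_1\le3H^2\|\bar x-x^*\|_1$.

The robust return is $(\|R_0\|_\infty+1)$-Lipschitz in $d$ for the $L_1$ norm. So

$$\rho^*-\rho^\pi\le16pH^2(\|R_0\|_\infty+1)\sqrt{N\sigma}\le\epsilon/2 .$$

*Case $p<2$.* Put

$$t_\pi=\|d^\pi\|_q,\qquad y^\pi=(d^\pi/t_\pi)^{q-1},\qquad\kappa=\min\{1,(\rho^*-\rho^\pi)/t_\pi\}.$$

Since $d^*$ is optimal for the reward $R_0-y^*$,

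$$\rho^*\ge\langle R_0-y^*,d^\pi\rangle=\rho^\pi+t_\pi D_p(y^*,y^\pi).$$

Both $y^*$ and $y^\pi$ have entries in $[0,1]$. Hence $\|y^\pi-y^*\|_\infty\le\sqrt{2q\kappa}$, by Lemma 10(ii) if $\kappa<1$ and trivially if $\kappa=1$.

Let $v'$ be the value function of $\pi$ for the reward $R_0-(1-\kappa)y^\pi$. Then $\langle\mu,v'\rangle=\rho^\pi+\kappa t_\pi\le\rho^*$. At every state, $u(v')$ and $(1-\kappa)y^\pi$ have the same $\pi$-average. Young's inequality therefore gives

$$\mathcal L(v',\bar x)=(1-\kappa)\langle\bar x,y^\pi\rangle-\tfrac1q\|\bar x\|_q^q\le\frac{(1-\kappa)^p}{p}\le\frac{1-\kappa}{p}.\tag{6}$$

Every state has an action with $u_i(v^*)\ge0$, and $\|u(v)-u(v^*)\|_\infty\le4H\theta$. So every action played by $\pi$, including the default actions, has $u_i(v)\ge-6H\theta$. Such an action has $u_i(v^*)\ge-10H\theta$, and hence $|u_i(v^*)-y_i^*|\le10H\theta$.

The difference $v'-v^*$ is the value function of $\pi$ for the reward $u(v^*)-(1-\kappa)y^\pi$. It follows that

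$$\|v'-v^*\|_\infty\le H\big(10H\theta+\sqrt{2q\kappa}+\kappa\big)\le H\big(10H\theta+3\sqrt{q\kappa}\big).$$

Let $\lambda=\theta/(10H\theta+3\sqrt{q\kappa})$ and $v''=v^*+\lambda(v'-v^*)$. Then $\|v''-v^*\|_\infty\le H\theta$ and $\langle\mu,v''\rangle\le\rho^*$. So $v''\in V_\ell$ and $\|v''-v^*\|_c\le r_v$. Since $\mathcal L(\cdot,\bar x)$ is affine, Lemma 5 with (5) and (6) gives

$$1/p-\delta\le\mathcal L(v'',\bar x)\le(1-\lambda\kappa)/p .$$

Thus $\lambda\kappa\le2\delta$. Using $\theta\ge\sqrt{8q\delta}$, we obtain

$$\kappa\le20H\delta+\tfrac{6}{\sqrt8}\sqrt{\delta\kappa}\le20H\delta+\tfrac\kappa2+\tfrac94\delta .$$

Hence $\kappa\le45H\delta$, which is below $1$ because $\epsilon\le H$. We conclude that $\rho^*-\rho^\pi=\kappa t_\pi\le45H^2\delta\le\epsilon/2$. ∎

### Proof of Theorem 8

*Correctness.* Since $t\in[H/N,H]$, some guess satisfies $\tau\le t\le2\tau$. Consider the run with this guess.

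The vector $H\|R_0\|_\infty\mathbf 1$ has zero positive residual and lies within $H(2\|R_0\|_\infty+1)$ of $v^*$. By Lemma 4, Step 1 returns $v$ with $\Phi(v)=0$ and $\|v-v^*\|_\infty\le2H$. Since $2H\le2Nt$ and $\theta(2N)\ge1$, this $v$ is $2N$-accurate.

There are $n_0=O(\Lambda)$ phases. In the sampled mode, take $J=\lceil\log_2(n_0/\beta)\rceil$. By Lemmas 5 and 6, a phase with a $\delta$-accurate start has no successful call with conditional probability at most $\beta/n_0$. In the exact mode this probability is zero. By induction and a union bound, the last phase has a successful call with the stated probability. By Lemma 7, some stored policy is then $\epsilon/2$-optimal. The final selection loses at most another $\epsilon/2$.

*Cost.* For $p\ge2$, we have $r_vr_x/\delta=108p^2H\sqrt N$. For $p<2$,

$$r_vr_x/\delta=16qHN^{1/p}\,\theta\,\sigma^{-1/p}=O\big(qHN^{1/p}\max\{1,\sigma^{1/2-1/p}\}\big),$$

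and $\sigma\ge\delta_\epsilon$ in every phase. In both cases $T=O(\bar p^2HK/\sqrt\omega)$, whether or not the guess is correct. There are $O(J\Lambda\log N)$ calls in total.

The proximal step in $x$ consists of at most $N$ scalar equations. The projection of a vector $z$ onto $V_\ell$ clips $z-\lambda\mu/c$ to the box, and the multiplier $\lambda\ge0$ is found by sorting at most $2S$ breakpoints. The sampling tables are built in $O(Z)$ operations per phase, and each draw costs $O(\log N)$. So one solver step takes $O(N\log N)$ operations, plus $O(1)$ sweeps with probability $\omega$.

In the exact mode, a call thus uses $O(\bar p^2HK)$ sweeps. In the sampled mode $\omega Z=N$, so a call takes $O(Z+\bar p^2HK\sqrt{NZ}\log N)$ expected operations.

Each stored policy is evaluated by iterating $d(s,a)\leftarrow\pi(a|s)(\mu+\gamma P^\top d)(s)$. This map is a $\gamma$-contraction in $L_1$, so $O(H\Lambda)$ sweeps suffice. All evaluations and repairs together use $O(JH\Lambda\log N)$ sweeps. This is within both bounds, because $Z\le N\sqrt Z\le K\sqrt{NZ}$. ∎

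## Appendix C. Proofs from "Hardness Below $p=2$"

### Proof of Theorem 9

**(a)** Let $k=\min(q,3)>2$, and put

$$\zeta=\Big(\frac{\eta^2}{512n^3}\Big)^{1/(k-2)}\le\frac1{512},\qquad\epsilon=\frac{\zeta^k}{3n}.$$

Then $\epsilon\ge(\eta/3n)^{C_p}$ for a suitable constant $C_p$.

The MDP has $n$ sources $j$, each with initial mass $\zeta/n$. It has $2n$ absorbing sinks $i^\pm$, each with initial mass $(1-\zeta)/(2n)$. The actions are $a=\pm1$, and

$$P(i^\pm\mid j,a)=\frac1{2n}\Big(1\pm\frac{aM_{ij}-b_i/n}{2}\Big).$$

These are probabilities because $|b_i|\le n$.

Given a policy, let $z_j=\pi(1|j)-\pi(-1|j)$ and $f=Mz-b$. The flow equations give

$$d^\pi(j)=\frac\zeta n,\qquad d^\pi(i^\pm)=h\pm\frac{\zeta f_i}{4n^2},\qquad h=\frac{1-\zeta/2}{n}\in\Big[\frac2{3n},\frac1n\Big].$$

Put $W=(4n)^{1/q}h/2$, so that $W\ge n^{1/q}/(3n)$. Over the $4n$ pairs at the sinks, the $q$-th power mean is at least the quadratic mean. Together with $\sum_ad(s,a)^2\ge d(s)^2/2$, this gives

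$$\|d^\pi\|_q\ge W\sqrt{1+\zeta^2\|f\|_2^2/(16n^3)} .$$

Now take the policy that has $z=z^\circ$ and is uniform at the sinks. Its occupation measure has $L_q$ norm $W$ on the sinks, and at most $n^{1/q}\zeta/n\le3\zeta W$ on the sources. Since $2<k\le q$,

$$-\rho^*\le W\big(1+(3\zeta)^k\big)^{1/k}\le W\sqrt{1+27\zeta^k}.$$

As $\epsilon/W\le\zeta^k$, every $\epsilon$-optimal policy satisfies

$$\frac{\zeta^2\|f\|_2^2}{16n^3}\le\Big(\sqrt{1+27\zeta^k}+\zeta^k\Big)^2-1\le32\zeta^k .$$

By the choice of $\zeta$, this says $\|f\|_2\le\eta$.

**(b)** Take $\eta=1/(3n)$, so that $(\eta/3n)^{C_p}=S^{-2C_p}$. When $b$ is known, a sweep on the MDP above can be simulated by one product with $M$ or $M^\top$.

Let $Y$ be the $n\times n$ matrix with $1$ on the diagonal, $-1$ just below it, and $0$ elsewhere. For an orthogonal matrix $U$ with columns $U_1,\dots,U_n$, put

$$M=\tfrac12UYU^\top,\qquad b=\frac{U_1}{2\sqrt n},\qquad z^\circ=\frac{U\mathbf 1}{\sqrt n}.$$

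Then $\|M\|_2\le1$, $\|z^\circ\|_2=1$ and $Mz^\circ=b$, so part (a) applies.

We fix $U_1$ and choose the other columns as the algorithm runs. At query $j$, choose $U_{2j}$ so that the queried vector lies in the span of $U_1,\dots,U_{2j}$. Then choose any unit vector $U_{2j+1}$ orthogonal to these. Since $Y$ is bidiagonal, the answer depends only on the columns chosen so far.

Suppose the algorithm stops after $m<n/2-1$ sweeps. Choose $U_{2m+2}$ so that the vector $z$ of its output policy lies in the span of the first $2m+2<n$ columns, and complete $U$ arbitrarily. Then $z\perp U_n$. Since $\mathbf 1^\top Y=(0,\dots,0,1)$,

$$\langle U\mathbf 1,Mz-b\rangle=\tfrac12\langle U_n,z\rangle-\frac1{2\sqrt n}=-\frac1{2\sqrt n}.$$

Hence $\|Mz-b\|_2\ge1/(2n)>\eta$, which contradicts (a). So at least $n/2-1=S/6-1$ sweeps are needed. ∎

## Appendix D. Helper Results

The first lemma collects standard scalar estimates.

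**Lemma 10.** *Let $k>1$ have conjugate $k'$. For scalars $z,z'\ge0$, put $m=\max(z,z')$ and $D=D_k(z,z')$.*

*(i) If $k\ge2$, then $|z-z'|^k\le m^{k-2}(z-z')^2\le kD$ and $m^k\le2\min(z,z')^k+2kD$.*

*(ii) If $k<2$ and $m>0$, then $m^{k-2}(z-z')^2\le2k'D$.*

*Proof.* We may assume $m>0$. Taylor's formula gives

$$D=(k-1)(z-z')^2\int_0^1(1-s)\big(sz+(1-s)z'\big)^{k-2}\,ds .$$

For (ii), bound $sz+(1-s)z'$ above by $m$ and use $k-1\ge1/k'$.

For (i), bound it below by $sm$ if $m=z$, and by $(1-s)m$ if $m=z'$. In both cases the integral is at least $m^{k-2}/(k(k-1))$. Together with $|z-z'|\le m$, this gives the first chain.

For the last claim, let $j=k'-1\in(0,1]$, so that $j/k'=1/k$. For any $\lambda>0$, Young's inequality gives

$$D\ge(1-\lambda)\frac{z^k}{k}+(1-\lambda^{-j})\frac{(z')^k}{k'} .$$

Taking $\lambda=1/2$ and using $2^j-1\le j$ yields $z^k\le2(z')^k+2kD$. Taking $\lambda=2$ and using $1-2^{-j}\ge j/2$ yields $(z')^k\le2z^k+2kD$. ∎

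**Lemma 11 (Alacaoglu and Malitsky 2022, Theorem 2.5 of the arXiv version).** *On a finite-dimensional Euclidean space, let $g$ be proper, convex and lower semicontinuous, and let $F$ be monotone. Let $F_\xi$ be an unbiased estimate of $F$ with $\mathbb E\|F_\xi(z)-F_\xi(z')\|^2\le L^2\|z-z'\|^2$. Let $C$ be a compact set containing a point $\hat z$ such that $\langle F(\hat z),z-\hat z\rangle+g(z)-g(\hat z)\ge0$ for all $z$.*

*Fix $\omega\in(0,1]$, $\eta=\sqrt\omega/(2L)$ and $\tilde z_0=z_0$. With independent samples $\xi_k$, iterate*

$$\begin{aligned}z'_k&=(1-\omega)z_k+\omega\tilde z_k,\\ z_{k+1/2}&=\mathrm{prox}_{\eta g}\big(z'_k-\eta F(\tilde z_k)\big),\\ z_{k+1}&=\mathrm{prox}_{\eta g}\big(z'_k-\eta[F(\tilde z_k)+F_{\xi_k}(z_{k+1/2})-F_{\xi_k}(\tilde z_k)]\big),\end{aligned}$$

*and set $\tilde z_{k+1}=z_{k+1}$ with probability $\omega$, and $\tilde z_{k+1}=\tilde z_k$ otherwise. Then the output $\bar z=\frac1T\sum_{k<T}z_{k+1/2}$ satisfies*

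$$\mathbb E\max_{z\in C}\big\{\langle F(z),\bar z-z\rangle+g(\bar z)-g(z)\big\}\le\frac{17.5\,L}{\sqrt\omega\,T}\max_{z\in C}\|z-z_0\|^2 .$$
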